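\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Kms}{K_{\mathrm{ms}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{On the hardness of optimal sampling for randomized primal-dual algorithms and parallel MRI reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of Stochastic Primal-Dual Hybrid Gradient (SPDHG) depends on how its $n$ dual blocks are sampled. Gutierrez, Delplancke and Ehrhardt optimized the sampling for parallel MRI by searching through all partitions of the coils, and found that $b$-nice sampling, which ignores the data, comes close to the best of them. In this paper we determine how far such an optimization can go in the worst case. For strongly convex problems and expected batch size at most $b$, we prove that the best iteration complexity guaranteed by the standard linear rate is NP-hard to approximate within any fixed factor below $\sqrt2$. This is sharp: the best independent sampling, which can be found by convex programming, is within a factor $\sqrt{2-b/n}$ of the optimum. The hard instances are fully sampled MRI problems with binary sensitivities and a growing number of coils. With Tikhonov regularization, the hardness extends to the exact mean-square rate, for arbitrary step sizes and any extrapolation parameter not smaller than that rate. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method beats $b$-nice sampling by a fixed factor on all such instances, even when a partition almost $\sqrt2$ times faster is known to exist.
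\end{abstract}

\section{Introduction}\label{sec:intro}

Many reconstruction tasks in imaging lead to a problem of the form
\begin{equation}\label{min}
 \min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with convex functionals $f_i,g$ and linear operators $A_i:X\to Y_i$. In parallel Magnetic Resonance Imaging (MRI), $A_i$ models the $i$-th receiver coil. The Primal-Dual Hybrid Gradient algorithm \cite{CP} applies all $n$ operators at every iteration. Its stochastic version SPDHG \cite{CERS} applies only those in a random subset, whose distribution is called the \emph{sampling}. Almost sure convergence for convex problems was proved for serial sampling in \cite{AFC}, and for arbitrary samplings by Gutierrez, Delplancke and Ehrhardt \cite{GDE}. When $g$ and the conjugates $f_i^*$ are strongly convex, the convergence is linear, with a rate that depends explicitly on the sampling \cite{CERS,GDE}.

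It is then natural to choose the sampling with the best rate. For one block per iteration the answer is explicit \cite{CERS}. For batches of size $b$, the authors of \cite{GDE} computed the rate of every partition of twelve coils, for instance all $5775$ partitions with $b=4$. The rate varies considerably between partitions. Yet, for uniform probabilities, a uniformly random $b$-subset (\emph{$b$-nice sampling}) does about as well as the best partition. These experiments leave two questions open. How much can be gained by adapting the sampling to the operators? Can this gain be found without an exhaustive search?

Optimal sampling has mostly been studied for coordinate descent, either for serial samplings or within parametric families \cite{RT,QR,CR}. Hanzely and Richt\'arik \cite{HR} point out the difficulty of the mini-batch case for coordinate descent. For the accelerated method they give a lower bound on the rate of all samplings, and an independent sampling which, for small enough batches, is within a factor $\sqrt n$ of it. Tang et al.\ \cite{TEGD} bound the benefit of a partition through spectral properties of the forward operator. The closest hardness results that we know come from other fields. Rao and Zhang \cite{RZ} show that minimizing the covariance norm of a random assignment with prescribed marginals is NP-hard up to some constant additive error. Chekuri and Khanna \cite{CK} rule out constant-factor approximations for vector scheduling, which resembles the choice of a partition. Neither result gives a sharp constant for samplings with free marginals, or concerns the dynamics of an optimization method.

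In this paper we show that the answer to both questions is governed by the number $\sqrt2$. We consider all samplings of expected size at most $b$, with arbitrary probabilities, correlations and block-dependent step sizes. Our main result, Theorem~\ref{main}, states that the best guaranteed iteration complexity is NP-hard to approximate within any fixed factor below $\sqrt2$. This holds already for fully sampled MRI with binary sensitivities, where $n/b$ is a large constant and $b$ grows. Theorem~\ref{upper} shows that independent sampling matches this factor on every finite-dimensional strongly convex problem.

A guaranteed rate is only an upper bound, so its hardness could be an artifact of the analysis. We show that it is not. On the same instances with Tikhonov regularization, the gap $\sqrt2$ appears in the exact mean-square rate of SPDHG. Here the step sizes need not satisfy any of the known conditions. We only require the extrapolation parameter to be at least the rate, which covers both choices made in \cite{GDE}.

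The reduction follows the pattern of Feige's work on set cover \cite{Feige}, and uses permutations of colours to obtain a whole partition, as Feige et al.\ \cite{FHKS} do for the domatic number. Related Poisson-type thresholds for coverage problems appear in \cite{BFF}. What we add is a variance bound valid for all probabilities and weights, and a stability analysis that turns it into a lower bound for the algorithm.

\section{Stochastic Primal-Dual Hybrid Gradient}\label{sec:alg}

All spaces are finite-dimensional. The functionals $g$ and $f_i^*$ are proper, lower-semicontinuous and strongly convex, with parameters $\mu_g,\mu_i>0$. A sampling is a random subset $\bS$ of $\{1,\dots,n\}$. We write
\[
 p_i=\PP(i\in\bS),\qquad p_{ij}=\PP(i,j\in\bS),\qquad Q=\diag(p_i^{-1}),
\]
and always assume that $\bS$ is \emph{proper}, that is, $p_i>0$ for all $i$. Let $Ax=(A_ix)_i$, and let $A_S$ be obtained from $A$ by setting the blocks outside $S$ to zero. Given independent copies $\bS^k$ of $\bS$, step sizes $\tau,\sigma_i>0$ and an extrapolation parameter $\theta$, SPDHG starts from $\bar y^0=y^0$ and iterates
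\begin{equation}\label{spdhg}
\begin{aligned}
 x^{k+1}&=\prox_{\tau g}(x^k-\tau A^*\bar y^k),\\
 y_i^{k+1}&=\begin{cases}\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if }i\in\bS^k,\\ y_i^k&\text{otherwise,}\end{cases}\\
 \bar y^{k+1}&=y^{k+1}+\theta Q(y^{k+1}-y^k).
\end{aligned}
\end{equation}
We write $w^k=(x^k,y^k)$, and $\hat w$ for the unique saddle point of \eqref{min}.

Besides $b$-nice sampling we use two families. A \emph{$b$-serial} sampling draws one member of a fixed partition into batches of size $b$, with arbitrary probabilities. A sampling is \emph{independent} if the events $\{i\in\bS\}$ are independent.

\subsection{Guaranteed complexity}

Let $B=Q\,\E(A_\bS A_\bS^*)\,Q$, so that
\begin{equation}\label{B}
 B_{ij}=\frac{p_{ij}}{p_ip_j}A_iA_j^*,\qquad
 \langle By,y\rangle=\E\Big\|\sum_{i\in\bS}p_i^{-1}A_i^*y_i\Big\|^2 .
\end{equation}
The step size operator $D$ of \cite{GDE} has blocks $\tau\sqrt{\sigma_i\sigma_j}B_{ij}$. By (\cite{GDE}, Theorem~2), which reformulates (\cite{CERS}, Theorem~6.1), we have $\E\|w^k-\hat w\|^2=\mathcal O(\theta^k)$ whenever $\theta\in(0,1)$ and
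\begin{equation}\label{adm}
 \theta\|D\|<1,\qquad \theta\ge\frac1{1+2\mu_g\tau},\qquad
 \theta\ge1-\frac{2\mu_i\sigma_ip_i}{1+2\mu_i\sigma_i}\quad\text{for all }i .
\end{equation}
The \emph{guaranteed complexity} $K(\bS)$ is the infimum of $1/(1-\theta)$ over all parameters satisfying \eqref{adm}. It measures the number of iterations needed to reduce the error bound by a constant factor.

\begin{lemma}\label{lem:K}
$K(\bS)$ is the least $K>0$ such that
\begin{equation}\label{lmi}
 B\preceq\Lambda(K,p):=4\mu_gK\diag\big(\mu_i(Kp_i-1)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\theta=1-1/K\in(0,1)$, the last two conditions in \eqref{adm} read $\tau\ge1/(2\mu_gK\theta)$ and $2\mu_i\sigma_i(Kp_i-1)\ge1$. The first reads $B\prec\diag(1/(\theta\tau\sigma_i))$ and is weakest for the smallest allowed step sizes. Hence suitable step sizes exist if and only if $B\prec\Lambda(K,p)$. Finally, \eqref{lmi} forces $Kp_i\ge1$, so it becomes strict when $K$ is increased.
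\end{proof}

\subsection{Parallel MRI and mean-square complexity}

Our instances belong to the reconstruction model of \cite{GDE}. Images and data are complex vectors indexed by pixels, regarded as real vectors, and
\begin{equation}\label{mri}
 A_ix=F(c_i\cdot x),\qquad f_i(y)=\tfrac12\|y-d_i\|^2,\qquad g(x)=\tfrac\lambda2\|x\|^2 .
\end{equation}
Here $F$ is the unitary Fourier transform and $c_i$ is the sensitivity of coil $i$. Thus $\mu_i=1$ and $\mu_g=\lambda$. Adding a total variation term to $g$ would not change $K$.

We take sensitivities with values in $\{0,1\}$, and identify a pixel $e$ with the set of coils $i$ that see it, meaning $c_i(e)=1$.

\begin{definition}
An instance of \eqref{mri} with binary sensitivities is \emph{$m$-regular} if $n=mb$, one \emph{background} pixel is seen by no coil, and each of the other, \emph{visible}, pixels is seen by exactly $m$ coils. We assume there is at least one visible pixel. A partition of the coils into $m$ batches of size $b$ is \emph{perfect} if every batch sees every visible pixel exactly once.
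\end{definition}

For \eqref{mri} the error of SPDHG follows a linear recursion, with exact mean-square rate
\[
 \varrho=\sup_{w^0}\ \limsup_{k\to\infty}\big(\E\|w^k-\hat w\|^2\big)^{1/k}.
\]
The \emph{mean-square complexity} $\Kms(\bS)$ is the infimum of $1/(1-\varrho)$ over all $\tau,\sigma_i>0$ and $\theta$ such that
\begin{equation}\label{thetarange}
 \varrho<1\qquad\text{and}\qquad\theta\ge\varrho .
\end{equation}
This allows $\theta=1$ as well as every choice satisfying \eqref{adm}. In particular $\Kms\le K$. We impose no condition on $\|D\|$, since larger steps can be stable even in the deterministic case \cite{BUG}.

\section{Hardness of optimal sampling}\label{sec:main}

We measure complexities on $m$-regular instances in the unit
\[
 K_0:=\frac{m}{2\sqrt\lambda}.
\]

\begin{theorem}[\textbf{Hardness of optimal sampling}]\label{main}
For every $\varepsilon\in(0,1/10)$ there exist an integer $m$ and a rational $\lambda>0$ such that the following assertions hold for $m$-regular instances with this $\lambda$ and with $b\ge m$.
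\begin{enumerate}[(i)]
\item The $b$-nice sampling satisfies
\[
 \Big|\frac{K}{\sqrt2K_0}-1\Big|\le\varepsilon,\qquad \Big|\frac{\Kms}{K_0}-1\Big|\le\varepsilon .
\]
\item It is NP-hard to distinguish between the following two cases.

\emph{Yes:} There is a perfect partition. Drawing its batches uniformly gives
\[
 K\le(1+\varepsilon)K_0,\qquad \Kms\le(1+\varepsilon)K_0/\sqrt2 .
\]
\emph{No:} Every sampling with $\E|\bS|\le b$ satisfies
\begin{equation}\label{no}
 K\ge(1-\varepsilon)\sqrt2K_0,\qquad \Kms\ge(1-\varepsilon)K_0 ,
\end{equation}
and every $b$-serial sampling satisfies $K\ge K_0/\varepsilon$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns, for every instance with a perfect partition, a randomized circuit that draws a sampling with $\E|\bS|\le b$ violating one of the inequalities \eqref{no}.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the optimal values of $K$ and $\Kms$ cannot be approximated in polynomial time within any fixed factor below $\sqrt2$. The value of $K$ for the best partition cannot be approximated within any constant factor. By (i) and (iii), $b$-nice sampling is essentially the best that an efficient method can guarantee on these instances.

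\subsection{Proof of Theorem~\ref{main}}

The proof rests on one quantity: the relative variance of the weighted number of sampled coils that see a pixel. It vanishes for a perfect partition with equal weights, and it is close to $1$ for $b$-nice sampling.

\begin{definition}\label{def:noisy}
A sampling on an $m$-regular instance is \emph{$\psi$-noisy} if there is a random visible pixel $e$, independent of $\bS$, such that $\E|\bS\cap e|\le1$ and
\[
 (\E H)^2\le\psi\,\E H^2\qquad\text{for }H=\sum_{i\in\bS\cap e}\omega_i\text{ and all }\omega\in(0,\infty)^n .
\]
\end{definition}

The argument is divided into three propositions. The first says that a sampling which is much less noisy than $b$-nice sampling encodes the answer to an NP-complete problem.

\begin{proposition}\label{prop:red}
Let $\delta>0$, let $t$ be sufficiently large and let $m=6^t$. There is a polynomial-time map from the inputs of an NP-complete problem to $m$-regular instances with $b\ge m$, each equipped with a polynomial-time computable function $\val(S)\in[0,1]$ of sets of coils, such that:
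\begin{enumerate}[(i)]
\item For a yes-input, the instance has a perfect partition.
\item For a no-input, $\val(S)\le\delta$ for all $S$.
\item For any input, every sampling with $\E|\bS|\le b$ is $\psi$-noisy with $\psi=\frac12+2\sqrt{\E\val(\bS)}$.
\item For any input, $|S|=b$ implies $\val(S)\ge\|A_S\|^{-6}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:low}
Let $m\ge2$ and $\eta\in(0,1)$. There is $\lambda_0=\lambda_0(m,\eta)>0$ such that, for $\lambda\le\lambda_0$ and $\psi\ge1/2$, every $\psi$-noisy sampling on an $m$-regular instance satisfies
\[
 K\ge\frac{K_0}{\sqrt\psi},\qquad \Kms\ge K_0\sqrt{\frac{1-\eta}{2\psi+\eta}} .
\]
\end{proposition}

\begin{proposition}\label{prop:up}
Consider an $m$-regular instance with $m\ge2$. Suppose that $p_i=1/m$ for all $i$, and that $p_{ij}=\beta/m^2$ for all distinct coils $i,j$ of a common pixel, where $\beta\in[0,1]$. Put $\kappa=1+\beta(1-1/m)$. Then:
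\begin{enumerate}[(i)]
\item The sampling is $\kappa^{-1}$-noisy.
\item $K=\frac m2\big(1+\sqrt{1+\kappa/\lambda}\,\big)\le(\sqrt\kappa+2\sqrt\lambda)K_0$.
\item There is $C=C(m)$ such that, if $\lambda\le1/C$ and $\kappa\le\bar\kappa\in\{1,2\}$, then
\[
 \Kms\le\frac{(1+C\sqrt\lambda)K_0}{\sqrt{2/\bar\kappa-1/m}} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\delta\le\varepsilon^6$ and $\eta$ so small that, for $\psi_0=\frac12+2\sqrt{2\delta}$, the bounds of Proposition~\ref{prop:low} imply \eqref{no}. Choose $m=6^t$ as in Proposition~\ref{prop:red}, and so large that
\[
 (2-2/m)^{-1}\le\psi_0,\qquad (1-1/m)^{-1/2}<1+\varepsilon .
\]
Finally choose $\lambda$ sufficiently small in terms of $m,\eta,\varepsilon$.

(i) For $b$-nice sampling, Proposition~\ref{prop:up} applies with
\begin{equation}\label{beta}
 \beta=\frac{n(b-1)}{b(n-1)}\in[1-1/b,\,1].
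\end{equation}
Since $b\ge m$, we have $2-2/m\le\kappa\le2$. The upper bounds follow with $\bar\kappa=2$. The sampling is $\psi_0$-noisy, so Proposition~\ref{prop:low} gives the lower bounds.

(ii) Apply the reduction. A yes-input gives a perfect partition, to which Proposition~\ref{prop:up} applies with $\beta=0$ and $\bar\kappa=1$. For a no-input, every sampling with $\E|\bS|\le b$ is $\psi_0$-noisy, so \eqref{no} holds.

Consider also a $b$-serial sampling that draws the batch $I_j$ with probability $\tilde p_j$. The diagonal block of $B$ indexed by $I_j$ has norm $\|A_{I_j}\|^2/\tilde p_j$, so \eqref{lmi} gives $\|A_{I_j}\|\le2\sqrt\lambda K\tilde p_j$. For a no-input, $\|A_{I_j}\|\ge\delta^{-1/6}\ge1/\varepsilon$ by Proposition~\ref{prop:red}. Summing over the $m$ batches yields $K\ge K_0/\varepsilon$.

(iii) Suppose such an algorithm exists, and run it with a polynomial time limit on the output of the reduction. For a yes-input it returns a sampling that is not $\psi_0$-noisy. Hence $\E\val(\bS)>2\delta$, and $\val(\bS)>\delta$ with probability at least $\delta$. For a no-input, no set has $\val(S)>\delta$. Drawing $\lceil1/\delta\rceil$ batches and evaluating $\val$ therefore decides an NP-complete problem with one-sided error.
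\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}

We use two published results.

\begin{lemma}[\cite{Petrank}, see also \cite{GS}]\label{lem:col}
There is $\gamma_0>0$ such that it is NP-hard to distinguish $3$-colourable graphs from graphs in which every $3$-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic.
\end{lemma}

\begin{lemma}[\cite{Raz}]\label{lem:raz}
If a two-prover one-round game has value at most $1-\gamma<1$, then its $t$-fold parallel repetition has value at most $c^t$, where $c<1$ depends only on $\gamma$ and the sizes of the answer sets.
\end{lemma}

Take a graph as in Lemma~\ref{lem:col}, with at least six edges and no isolated vertex. Consider the following game. One prover receives a uniformly random edge and returns one of the six proper colourings of its endpoints. The other receives a uniformly random endpoint of this edge and returns a colour. They win if their answers agree. For a no-input the value is at most $1-\gamma_0/2$.

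In the $t$-fold repetition, the questions are a uniformly random tuple $v\in\mathcal V$ of edges and a tuple $u\in\mathcal U$ of vertices. We call $v$ a \emph{neighbour} of $u$ if the pair has positive probability. The answers to $v$ form a set $L_v$ of size $m=6^t$, and the answers to $u$ form the set $J=\{1,2,3\}^t$. The provers win with answers $\ell$ and $j$ if $\pi_{vu}(\ell)=j$, where the restriction map $\pi_{vu}:L_v\to J$ is $2^t$-to-one. By Lemma~\ref{lem:raz}, for large $t$ the value for a no-input is at most $\delta$.

\paragraph{The instance.}
The coils are the pairs $(v,\ell)$ with $v\in\mathcal V$ and $\ell\in L_v$. Thus $b=|\mathcal V|\ge m$. For every $u\in\mathcal U$ and every family $(v_j)_{j\in J}$ of neighbours of $u$, repetitions allowed, we create the pixel
\begin{equation}\label{pixel}
 e=\bigcup_{j\in J}\ \{v_j\}\times\pi_{v_ju}^{-1}(j).
\end{equation}
This union is disjoint, so $|e|=3^t2^t=m$. We add one background pixel. For fixed $t$ the instance has polynomial size.

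A random pixel is obtained by drawing $u$ as in the game, and then drawing the $v_j$ independently from the conditional law of $v$ given $u$. For a neighbour $v$ of $u$, the coil $(v,\ell)$ lies in $e$ exactly when $v_j=v$ for $j=\pi_{vu}(\ell)$. Averaging over $u$ gives
\begin{equation}\label{marg}
 \PP(i\in e)=1/b\qquad\text{for every coil }i .
\end{equation}

\paragraph{The function $\val$.}
For a set $S$ of coils let $S_v=\{\ell:(v,\ell)\in S\}$, and put
\[
 q_u(j)=\PP\big(j\in\pi_{vu}(S_v)\mid u\big),\qquad q_u=\max_jq_u(j),\qquad n_u=\E\big(|S_v|\mid u\big).
\]
Then $q_u\le\sum_jq_u(j)\le n_u$, and the average of $n_u$ over $u$ is $|S|/b$.

Let the second prover answer $u$ with the first maximizer of $q_u(j)$, and let the first prover play a best response. We define $\val(S)$ as the winning probability of these strategies. It is computable in polynomial time. A best response does at least as well as a uniformly random element of $S_v$. Hence, for fixed $S$ and every $C>0$,
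\begin{equation}\label{decode}
 \val(S)\ge\frac1C\Big(\E q_u-\PP(|S_v|>C)\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
(i) Fix a proper $3$-colouring. For a $t$-tuple $h$ of permutations of the colours, answer all questions according to this colouring, applying the $k$-th permutation in coordinate $k$. Call the answers $\ell_h(v)$ and $j_h(u)$, and put
\[
 I_h=\{(v,\ell_h(v)):v\in\mathcal V\}.
\]
The six permutations act simply transitively on the proper colourings of an edge. So the $m$ sets $I_h$ partition the coils into batches of size $b$. Since $\pi_{vu}(\ell_h(v))=j_h(u)$ for all neighbours $v$ of $u$, the batch $I_h$ meets the pixel \eqref{pixel} exactly once, in the term $j=j_h(u)$.

(ii) The number $\val(S)$ is at most the value of the game.

(iii) By \eqref{marg}, $\E|\bS\cap e|=\E|\bS|/b\le1$. Fix weights $\omega$, condition on $\bS$ and $u$, and write $\E'$ for the conditional expectation. By \eqref{pixel} we have $H=\sum_jW_j$, where $W_j$ depends only on $v_j$ and is nonzero with probability $q_u(j)$. The $W_j$ are conditionally independent. The Cauchy--Schwarz inequality gives $(\E'W_j)^2\le q_u(j)\,\E'W_j^2$, and therefore
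\[
 \E'H^2-(\E'H)^2\ge(1-q_u)\sum_j\E'W_j^2,\qquad
 (\E'H)^2\le n_u\sum_j\E'W_j^2 .
\]
Combining the two inequalities, we obtain
\[
 (\E'H)^2\le\psi_u\,\E'H^2,\qquad
 \psi_u:=\frac{n_u}{n_u+1-q_u}\le\frac{n_u}{n_u+1}+q_u ,
\]
where the last step uses $n_u+1-q_u\ge1$.

Now average over $\bS$ and $u$. By Cauchy--Schwarz again, $(\E H)^2\le\E\psi_u\cdot\E H^2$. The function $s\mapsto s/(s+1)$ is increasing and concave, and $\E n_u\le1$. Hence $\E\psi_u\le\frac12+\E q_u$. Finally, \eqref{decode} and Markov's inequality give $\E q_u\le C\,\E\val(\bS)+1/C$ for all $C>0$. Optimizing over $C$ yields $\E q_u\le2\sqrt{\E\val(\bS)}$.

(iv) The operator $A_S^*A_S$ is diagonal, so $C:=\|A_S\|^2=\max_e|S\cap e|$. Taking all $v_j$ equal to $v$ in \eqref{pixel} shows that $|S_v|\le C$. Since $\E|S_v|=1$, it follows that $\PP(S_v\ne\emptyset)\ge1/C$.

For each $u$, at most $C$ indices $j$ have $q_u(j)>0$. Otherwise a suitable choice of the $v_j$ would give a pixel with more than $C$ coils in $S$. Thus
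\[
 \E q_u\ge C^{-1}\,\E\sum_jq_u(j)\ge C^{-1}\,\PP(S_v\ne\emptyset)\ge C^{-2},
\]
and \eqref{decode} gives $\val(S)\ge C^{-3}$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:low} \& \ref{prop:up}}

A unitary change of the dual variables removes $F$ from \eqref{mri}. The problem then splits over pixels and over real and imaginary parts. As in \cite{GDE}, we regard $(x^{k+1},y^k)$ as the state. Its initial value is arbitrary, because $x^0\mapsto x^1$ is a bijection. Put
\[
 \chi_i=\mathbf 1_{i\in\bS},\qquad s_i=\frac{\sigma_i}{1+\sigma_i},\qquad a_i=\tau s_i .
\]
In a pixel $e$, let $x$ denote the primal error, and let $z_i$ be $\tau$ times the $i$-th dual error. One step of \eqref{spdhg} reads
\begin{equation}\label{onepixel}
\begin{aligned}
 z_i^+&=z_i+\chi_i(a_ix-s_iz_i),\qquad i\in e,\\
 (1+\tau\lambda)\,x^+&=x-\sum_{i\in e}z_i-\sum_{i\in e}\chi_i\Big(1+\frac\theta{p_i}\Big)(a_ix-s_iz_i),
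\end{aligned}
\end{equation}
while $z_i^+=(1-\chi_is_i)z_i$ for $i\notin e$. The rate $\varrho$ is the largest of the rates of these subsystems. The scalar subsystems, all of which occur in the background pixel, have rates
\begin{equation}\label{scalar}
 (1+\tau\lambda)^{-2}\qquad\text{and}\qquad 1-p_i(2s_i-s_i^2).
\end{equation}
Consequently $r:=1-\varrho$ satisfies
\begin{equation}\label{rbound}
 r\le2\tau\lambda,\qquad r\le2p_is_i,\qquad r^2\le4\lambda p_ia_i\qquad\text{for all }i .
\end{equation}

If we set $s_i=0$ and $\tau\lambda=0$ in \eqref{onepixel} while keeping the $a_i$, then $x$ and $Z=\sum_{i\in e}z_i$ form a closed system:
\begin{equation}\label{limit}
 \binom{x^+}{Z^+}=T_0\binom xZ,\qquad
 T_0=\begin{pmatrix}1-M_e-N_e&-1\\ M_e&1\end{pmatrix},
\end{equation}
where
\[
 M_e=\sum_{i\in e}\chi_ia_i,\qquad N_e=\theta\sum_{i\in e}\frac{\chi_ia_i}{p_i}.
\]
Note that $\det T_0=1-N_e$.

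For a random matrix $T$ with finitely many values, let $P_k$ be a product of $k$ independent copies, and let $\varrho(T)$ be the mean-square rate of $P_k$. We have $\E(P_k\otimes P_k)=(\E\,T\otimes T)^k$, and the norm of this matrix is comparable to $\E\|P_k\|^2$. Hence $\varrho(T)$ is the spectral radius of $\E(T\otimes T)$.

\begin{lemma}\label{lem:det}
Let $T$ be a random $2\times2$ matrix with finitely many values and a deterministic second column. If $\varrho(T)\le1$, then $\E(\det T)^2\le1$.
\end{lemma}

\begin{proof}
For $\gamma>1$, the formula $\|\xi\|_\gamma^2=\sum_{k\ge0}\gamma^{-k}\E\|P_k\xi\|^2$ defines a Euclidean norm with $\E\|T\xi\|_\gamma^2\le\gamma\|\xi\|_\gamma^2$. Choose an orthonormal basis $\xi_1,\xi_2$ for this norm, with $\xi_2$ parallel to the second coordinate vector. Then $T\xi_2$ is deterministic, so $\|T\xi_2\|_\gamma^2\le\gamma$. By Hadamard's inequality,
\[
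 \E(\det T)^2\le\E\big(\|T\xi_1\|_\gamma^2\,\|T\xi_2\|_\gamma^2\big)\le\gamma^2 .
\]
Now let $\gamma\downarrow1$.
\end{proof}

The next lemma shows that every fast choice of parameters is close to the regime \eqref{limit}, and so inherits this stability constraint.

\begin{lemma}\label{lem:nec}
Let $m\ge2$ and $\eta>0$. There is $\lambda_0(m,\eta)>0$ with the following property. On any $m$-regular instance with $\lambda\le\lambda_0$, for any sampling and any parameters with $\theta\ge\varrho$ and $r\ge1/K_0$, we have
\[
 r\le\eta\qquad\text{and}\qquad\E N_e^2\le2\,\E N_e+\eta\quad\text{for every visible pixel }e .
\]
\end{lemma}

\begin{proof}
Assume $\lambda\le1$. Constants below depend only on $m$. From \eqref{rbound} and $r\ge2\sqrt\lambda/m$ we get
\begin{equation}\label{apriori}
 \tau^{-1}\le m\sqrt\lambda,\qquad s_i\ge\frac{\sqrt\lambda}{mp_i}.
\end{equation}
Let $T$ be the random matrix of size $m+1$ defined by \eqref{onepixel}. Since $\varrho(T)<1$,
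\[
 \E(\tr T)^2=\tr\E(T\otimes T)\le(m+1)^2 .
\]
On the other hand,
\[
 \tr T=\sum_{i\in e}(1-\chi_is_i)+\frac1{1+\tau\lambda}-\sum_{i\in e}\chi_i\Big(1+\frac\theta{p_i}\Big)\frac{s_i}{\tau^{-1}+\lambda}.
\]
The first two terms together lie in $[0,m+1]$. So the last sum, whose terms are nonnegative, has $L^2$ norm at most $2(m+1)$. For each $i\in e$ this yields
\begin{equation}\label{trace}
 \sqrt{p_i}\Big(1+\frac\theta{p_i}\Big)s_i\le2(m+1)(\tau^{-1}+\lambda)\le C\sqrt\lambda .
\end{equation}
In particular $r\le2p_is_i\le2C\sqrt\lambda$. For small $\lambda$ this proves $r\le\eta$ and $\theta\ge1-r\ge1/2$.

Inserting \eqref{apriori} into \eqref{trace} gives $\theta p_i^{-3/2}\le mC$. Thus $\theta$ and $1/p_i$ are bounded, and then $s_i=\mathcal O(\sqrt\lambda)$. The first inequality in \eqref{trace}, together with \eqref{apriori}, also gives
\[
 \tau^{-1}+\lambda\ge\frac{\sqrt\lambda}{2m(m+1)},
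\]
so $\tau=\mathcal O(\lambda^{-1/2})$ for small $\lambda$. Hence the $a_i$ are bounded, while $s_i$ and $\tau\lambda$ tend to zero with $\lambda$.

Suppose the second assertion fails along a sequence of instances, samplings, parameters and pixels with $\lambda\to0$. Number the coils of the chosen pixel from $1$ to $m$. Pass to a subsequence along which $\theta$, the $a_i$ and the law of $(\chi_i)_{i\in e}$ on $\{0,1\}^m$ converge. By continuity of the spectral radius, the limit of \eqref{onepixel} has rate at most $1$. The system \eqref{limit} is a surjective linear image of this limit, so $\varrho(T_0)\le1$. Lemma~\ref{lem:det} gives $\E(1-N_e)^2\le1$ in the limit. This contradicts $\E N_e^2\ge2\,\E N_e+\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $\nu$ be the law of the pixel in Definition~\ref{def:noisy}, and let $\nu_i=\PP(i\in e)$. Then $\sum_i\nu_i=m$ and $\sum_i\nu_ip_i\le1$.

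For the first bound, test \eqref{lmi} with $y_i(e)=\sqrt{\nu(e)}\,c_i(e)$, so that $\|y_i\|^2=\nu_i$. By \eqref{B}, $\langle By,y\rangle=\E H^2$ for the weights $\omega_i=1/p_i$. For these weights $\E H=m$. Therefore
\[
 \frac{m^2}\psi\le\langle By,y\rangle\le4\lambda K^2\sum_ip_i\nu_i\le4\lambda K^2 .
\]

For the second bound, take parameters satisfying \eqref{thetarange}. If $r<1/K_0$, then $1/r$ already exceeds the claimed bound. Otherwise Lemma~\ref{lem:nec} applies. For the weights $\omega_i=\theta a_i/p_i$ we have $H=N_e$. Averaging over $e$, we see that $h=\E H$ satisfies
\[
 h^2\le\psi\,\E H^2\le\psi(2h+\eta),
\]
and hence $h\le2\psi+\eta$. By \eqref{rbound} and Cauchy--Schwarz,
\[
 h=\theta\sum_i\nu_ia_i\ge\frac{\theta r^2}{4\lambda}\sum_i\frac{\nu_i}{p_i}\ge\frac{\theta r^2m^2}{4\lambda}\ge(1-\eta)\,r^2K_0^2 .
\]
Comparing the two estimates for $h$ gives the claimed lower bound on $1/r$.
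\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
(i) Take any fixed visible pixel $e$. Then $\E|\bS\cap e|=1$ and
\[
 \E H^2=\frac\beta{m^2}\Big(\sum_{i\in e}\omega_i\Big)^2+\Big(\frac1m-\frac\beta{m^2}\Big)\sum_{i\in e}\omega_i^2
 \ge\frac\kappa{m^2}\Big(\sum_{i\in e}\omega_i\Big)^2=\kappa(\E H)^2 .
\]

(ii) The operator $B$ is a direct sum of zeros and of $m\times m$ matrices with diagonal entries $m$ and off-diagonal entries $\beta$. So $\|B\|=m\kappa$, and Lemma~\ref{lem:K} gives $m\kappa=4\lambda K(K/m-1)$. Solving for $K$ proves the claim.

(iii) Write $p=1/m$ and $\alpha=2/\bar\kappa-p$. Choose
\[
 \theta=1,\qquad s_i=s=\sqrt{\alpha\lambda},\qquad\tau=p\sqrt{\alpha/\lambda}.
\]
Then $a_i=p\alpha$ and $\tau\lambda=ps$. Below, $c$ and $C$ denote positive constants that depend only on $m$.

We first treat the system \eqref{limit}. Here $N:=N_e=\alpha|\bS\cap e|$ and $M_e=pN$, with $\E N=\alpha$ and $\E N^2=\kappa\alpha^2$. Define
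\[
 V(x,Z)=x^2+xZ+\gamma Z^2,\qquad\gamma=\frac{2-\alpha}{2p\alpha}.
\]
Since $\alpha\le2-p$, we have $\gamma>1/4$, so $V$ is positive definite. Expanding gives
\[
 V(x^+,Z^+)=\Big[1-(2+p)N+\Big(1+\frac p2+\frac p\alpha\Big)N^2\Big]x^2+\Big[\frac{2N}\alpha-1\Big]xZ+\gamma Z^2 .
\]
Thus $\E V(x^+,Z^+)=V(x,Z)-\Delta x^2$, where
\[
 \Delta=\alpha\Big[(2+p)\Big(1-\frac{\alpha\kappa}2\Big)-p\kappa\Big]\ge\frac{\alpha p^2\bar\kappa}2>0 .
\]
Moreover $\E(x^+Z^+)\le xZ-Z^2/2+Cx^2$. Adding a small positive multiple of $xZ$ to $V$, we obtain a positive definite form $\tilde V$ such that, for $\xi=(x,Z)$,
\begin{equation}\label{fast}
 \E\tilde V(T_0\xi)\le\tilde V(\xi)-c\|\xi\|^2 .
\end{equation}

We now return to \eqref{onepixel}. Let $\Pi$ be the orthogonal projection onto vectors with zero sum, and let $\zeta=\Pi(z_i)_{i\in e}$. Then $\|\xi^+-T_0\xi\|\le Cs(\|\xi\|+\|\zeta\|)$. For small $s$, \eqref{fast} and Young's inequality give
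\begin{equation}\label{fast2}
 \E\tilde V(\xi^+)\le\tilde V(\xi)-\tfrac c2\|\xi\|^2+Cs^2\|\zeta\|^2 .
\end{equation}
The remaining variables satisfy
\[
 \zeta^+=\zeta+\Pi\big(\chi_i(p\alpha x-psZ-s\zeta_i)\big)_{i\in e}.
\]
Since $\E\chi_i=p$ and $\Pi$ annihilates constants, $\E\zeta^+=(1-ps)\zeta$. The variance of $\zeta^+$ is at most $C(\|\xi\|^2+s^2\|\zeta\|^2)$. Hence
\begin{equation}\label{slow}
 \E\|\zeta^+\|^2\le(1-2ps+Cs^2)\|\zeta\|^2+C\|\xi\|^2 .
\end{equation}
Take $C_1$ so large that $cC_1/4$ exceeds the last constant in \eqref{slow}. By \eqref{fast2} and \eqref{slow}, for small $s$ the positive definite form $\|\zeta\|^2+C_1\tilde V(\xi)$ contracts in expectation by a factor $1-2ps+\mathcal O(s^2)$. The rates \eqref{scalar} obey the same bound. Therefore $r\ge2ps-\mathcal O(s^2)$, and $2ps=\sqrt\alpha/K_0$ gives the claim.
\end{proof}

\section{Independent and \textit{b}-nice sampling}\label{sec:upper}

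We now show that, for the guaranteed complexity, the constant $\sqrt2$ in Theorem~\ref{main} cannot be increased. The operators $A_i$ are arbitrary in this section.

\begin{theorem}\label{upper}
Consider a finite-dimensional problem \eqref{min} with strongly convex $g$ and $f_i^*$. Let $n\ge2$ and $b\in\{1,\dots,n\}$.
\begin{enumerate}[(i)]
\item For every sampling $\bS$ with $\E|\bS|\le b$ there is an independent sampling $\bS'$ with $\E|\bS'|\le b$ and
\[
 K(\bS')\le\sqrt{2-b/n}\;K(\bS).
\]
For rational data and fixed $\varepsilon>0$, the best independent sampling of expected size at most $b$ can be found in polynomial time, up to a factor $1+\varepsilon$ in $K$.
\item If $p_i=b/n$ for all $i$, then the $b$-nice sampling $\bS_b$ satisfies
\[
 K(\bS_b)\le\sqrt{1+\frac{(b-1)(n-b)}{b(n-1)}}\;K(\bS).
\]
\item If $b$ divides $n$, neither constant can be reduced.
\end{enumerate}
\end{theorem}

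For example, with $n=12$ and $b=4$ as in \cite{GDE}, the constant in (ii) is $\sqrt{17/11}<1.25$. So, whatever the sensitivities, the guaranteed complexity of $4$-nice sampling is less than $25\%$ above that of any sampling with $p_i=1/3$, whether or not it comes from a partition.

\begin{proof}
Let $K=K(\bS)$ and $\Lambda=\Lambda(K,p)$, with diagonal blocks $\Lambda_i$. Jensen's inequality in \eqref{B} and the diagonal blocks of \eqref{lmi} give
\begin{equation}\label{two}
 AA^*\preceq\Lambda,\qquad A_iA_i^*\preceq p_i\Lambda_i .
\end{equation}

(i) Put $\bar p=b/n$ and $c=2-\bar p$. Let $u_i$ be the positive solution of
\[
 cu_i=1-p_i+1/u_i ,
\]
and let $p_i'=p_iu_i$. The function $cu-1/u$ is increasing and $c\ge1$, so $c^{-1/2}\le u_i\le1/p_i$. In particular $p_i'\in(0,1]$. Moreover,
\begin{align*}
 p_i-\bar p&=(1/u_i-1)-c(u_i-1)\ge-(c+1)(u_i-1),\\
 p_i'-\bar p&=(u_i-1)-c(u_i^2-1)\le-(2c-1)(u_i-1).
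\end{align*}
Hence $p_i'-\bar p\le\frac{2c-1}{c+1}(p_i-\bar p)$, and summing gives $\sum_ip_i'\le b$.

The independent sampling with probabilities $p'$ has the operator
\[
 B'(p')=AA^*+\diag\big((1/p_i'-1)A_iA_i^*\big).
\]
By \eqref{two},
\[
 B'(p')\preceq\diag\big((1+1/u_i-p_i)\Lambda_i\big)=\diag(cu_i\Lambda_i)\preceq\Lambda(\sqrt cK,p'),
\]
where the last step uses $cu_i\ge\sqrt c$. Lemma~\ref{lem:K} proves the bound.

For the computational claim, fix any $K$. The set of $p\in(0,1]^n$ with $\sum_ip_i\le b$ and $B'(p)\preceq\Lambda(K,p)$ is convex. It has a polynomial-time separation oracle, given by testing positive semidefiniteness. Suppose it contains $p$. For every $p''$ with $p_i/(1+\varepsilon)\le p_i''\le p_i$ we have
\[
 B'(p'')\preceq B'(p)+\varepsilon\diag(A_iA_i^*/p_i)\preceq(1+\varepsilon)\Lambda(K,p)\preceq\Lambda((1+\varepsilon)K,p'').
\]
Since $p_i\ge1/K$, the set for $(1+\varepsilon)K$ contains a box with sides at least $\varepsilon/((1+\varepsilon)K)$. The ellipsoid method \cite{GLS} therefore applies. We combine it with bisection on $K$ between $1$ and the complexity for $p_i=b/n$.

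(ii) With $\beta$ as in \eqref{beta}, the operator of $\bS_b$ is
\[
 \beta AA^*+(n/b-\beta)\diag(A_iA_i^*).
\]
By \eqref{two} it is at most $\kappa\Lambda\preceq\Lambda(\sqrt\kappa K,p)$, where $\kappa=1+\beta(1-b/n)$ is the square of the stated constant.

(iii) The case $b=n$ is trivial, so let $m=n/b\ge2$. Take the $m$-regular instance with $b$ visible pixels, each seen by its own group of $m$ coils. It has a perfect partition. By Proposition~\ref{prop:up}, as $\lambda\to0$ the ratio $K/K_0$ tends to $1$ for this partition and to $\sqrt\kappa$ for $b$-nice sampling. This settles the constant in (ii).

For an independent sampling with $\sum_ip_i\le b$, test \eqref{lmi} with $y_i=c_i$, after removing $F$. We obtain
\[
 4\lambda K^2b\ge bm^2+\sum_i(1/p_i-1)\ge b(2m^2-m),
\]
that is, $K\ge\sqrt{2-1/m}\,K_0$.
\end{proof}

\section{Conclusions and Discussion}

For strongly convex problems and a given expected batch size, $\sqrt2$ is the exact threshold for approximating the best guaranteed complexity of SPDHG. Independent sampling reaches it, and any fixed improvement is NP-hard. On Tikhonov-regularized MRI problems the same hardness holds for the exact mean-square rate, under the restriction \eqref{thetarange} on the extrapolation parameter.

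The threshold also applies to the bound of \cite{HR} for accelerated coordinate descent with a smoothness matrix $\mathbf M$. That bound is proportional to $\sqrt c$, where $c$ is the least number such that
\[
 \Big(\frac{p_{ij}}{p_ip_j}\mathbf M_{ij}\Big)_{ij}\preceq c\diag(p_i).
\]
The comparison in Theorem~\ref{upper}(i) holds with the same proof, for $\Lambda=K^2\diag(p_i)$. For hardness, take the random pixel in \eqref{marg}, and let $\mathbf M$ be the matrix $(b\,\PP(i,j\in e))_{ij}$ plus $\eta$ times the identity, with $\eta>0$ small. A perfect partition gives $c=(1+\eta)m^2$. Testing with the all-ones vector and using Proposition~\ref{prop:red}(iii) gives $c\ge m^2/\psi$, with $\psi$ close to $1/2$ for a no-input.

Our results have limits. The hard instances have many coils with discontinuous sensitivities. They are easy to reconstruct, and the difficulty lies only in choosing the sampling. They do not exclude efficient methods for smooth sensitivities or for special geometries, such as the ring of coils in \cite{GDE}. For $\Kms$ we have proved hardness, but no matching approximation guarantee for general operators. We have also not treated extrapolation parameters below the rate, which lie outside both convergence theorems of \cite{GDE}.

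\begin{thebibliography}{99}

\bibitem{AFC} Alacaoglu, A., Fercoq, O., Cevher, V.: On the convergence of stochastic primal-dual hybrid gradient. SIAM J. Optim. 32(2), 1288--1318 (2022)

\bibitem{BUG} Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)

\bibitem{BFF} Barman, S., Fawzi, O., Ferm\'e, P.: Tight approximation guarantees for concave coverage problems. In: STACS (2021)

\bibitem{CERS} Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.-B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. 28(4), 2783--2808 (2018)

\bibitem{CP} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40(1), 120--145 (2011)

\bibitem{CK} Chekuri, C., Khanna, S.: On multidimensional packing problems. SIAM J. Comput. 33(4), 837--851 (2004)

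\bibitem{CR} Csiba, D., Richt\'arik, P.: Importance sampling for minibatches. J. Mach. Learn. Res. 19(27) (2018)

\bibitem{Feige} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45(4), 634--652 (1998)

\bibitem{FHKS} Feige, U., Halld\'orsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. 32(1), 172--195 (2002)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{GS} Guruswami, V., Sinop, A.K.: Improved inapproximability results for maximum $k$-colorable subgraph. Theory Comput. 9(11), 413--435 (2013)

\bibitem{GDE} Gutierrez, E.B., Delplancke, C., Ehrhardt, M.J.: On the convergence and sampling of randomized primal-dual algorithms and their application to parallel MRI reconstruction. arXiv:2207.12291 (2022)

\bibitem{HR} Hanzely, F., Richt\'arik, P.: Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. In: AISTATS (2019). arXiv:1809.09354

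\bibitem{Petrank} Petrank, E.: The hardness of approximation: gap location. Comput. Complexity 4, 133--157 (1994)

\bibitem{QR} Qu, Z., Richt\'arik, P.: Coordinate descent with arbitrary sampling II: expected separable overapproximation. Optim. Methods Softw. 31(5), 858--884 (2016)

\bibitem{RZ} Rao, A.B., Zhang, P.: On distributional discrepancy for experimental design with general assignment probabilities. In: AISTATS (2025). arXiv:2411.02956

\bibitem{Raz} Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3), 763--803 (1998)

\bibitem{RT} Richt\'arik, P., Tak\'a\v{c}, M.: On optimal probabilities in stochastic coordinate descent methods. Optim. Lett. 10(6), 1233--1243 (2016)

\bibitem{TEGD} Tang, J., Egiazarian, K., Golbabaee, M., Davies, M.: The practicality of stochastic optimization in imaging inverse problems. arXiv:1910.10100 (2019)

\end{thebibliography}

\end{document}
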